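# A short convergence proof for two inertial Tseng methods for pseudo-monotone variational inequalities, with a sharp bound on the inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of strong convergence to the minimum-norm solution for two inertial Tseng methods of Sunthrayuth, Muangchoo, Jolaoso and Oyewole. The operator is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous, and the space is 2-uniformly convex and uniformly smooth. The theorem for the second method is obtained as published. In the first method the inertial parameters are capped by a constant $\tau$. We prove its convergence for $\tau<1$, and for every $\tau$ under a dual-norm estimate that the published proof uses and that is automatic in Hilbert spaces. A restriction is necessary: we show that the published statement is false for every $\tau\ge1$. The convergence proof rests on one use of the Cauchy–Schwarz inequality, and needs neither a boundedness lemma nor a division into cases.

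**Keywords** Variational inequality · Pseudo-monotone operator · Tseng's method · Inertia · Minimum-norm solution

## 1 Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and an operator $\mathcal F:E\to E^*$. The *variational inequality problem* (VIP) asks for $x\in C$ with

$$\langle y-x,\mathcal Fx\rangle\ge0,\quad\forall y\in C. \tag{1}$$

We write $S$ for its set of solutions.

Korpelevich's extragradient method [5] solves the monotone Lipschitz problem with two projections per step. Tseng [14] needed only one, through the Hilbert space scheme

$$y_n=P_C(x_n-\lambda\mathcal Fx_n),\qquad x_{n+1}=y_n-\lambda(\mathcal Fy_n-\mathcal Fx_n). \tag{2}$$

For pseudo-monotone, sequentially weakly continuous operators, weak convergence of these two methods was proved by Vuong [15] and by Boţ, Csetnek and Vuong [2], respectively. Shehu [11] obtained a strongly convergent version of (2) for monotone operators in Banach spaces, and Oyewole et al. [9] studied an inertial version. Inertial methods for the minimum-norm solution in Hilbert spaces appear in Tan et al. [13].

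Sunthrayuth, Muangchoo, Jolaoso and Oyewole [12] combined (2) with inertia, an adaptive step-size and a Mann-type step. Their two methods are recalled below as Algorithms 1 and 2. Their main results, [12, Theorems 3.4 and 3.5], assert strong convergence to the element of $S$ of least norm. After bounding the iterates, they treat the first method with a lemma of Saejung and Yotkaew [10]. They treat the second with Maingé's two-case argument [7], assuming an additional inequality in the second case.

In this paper one argument handles both methods. We show that, *whatever the inertial point $w_n$ is*,

$$\phi(z,x_{n+1})\le(1-\alpha_n)\phi(z,w_n)+o(\alpha_n),$$

where $z$ is a solution of least norm and $\phi$ is the usual Lyapunov function. If this failed, there would be a solution of smaller norm than $z$. A scalar recursion then finishes the proof.

Under the hypotheses of [12], this gives Theorem 3.5 of that paper in full, and Theorem 3.4 for every inertial cap $\tau<1$. Theorem 3.4 is printed for all $\tau\ge0$, but **it is false for every $\tau\ge1$** (Example 4.1). Its published proof uses the estimate

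$$\theta_n\|Jx_n-Jx_{n-1}\|=o(\alpha_n), \tag{3}$$

which is [12, (15)] and does not follow from the hypotheses. Whenever (3) does hold, as it does in Hilbert spaces, our proof gives Theorem 3.4 for all $\tau$.

Section 2 collects standard facts, and Section 3 contains the whole convergence proof. Section 4 gives counterexamples, on which that proof does not depend.

## 2 Preliminaries

Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space. Such a space is reflexive. Its normalized duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is bijective and uniformly continuous on bounded sets [3]. Put

$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Since $\|y\|=\|Jy\|$, this is a convex function of $Jy$, and $\phi(x,y)\ge(\|x\|-\|y\|)^2$. We write $[t]_+:=\max\{t,0\}$ and use $\rightharpoonup$ for weak convergence.

**Lemma 2.1** ([16]) *There are constants $c,\kappa>0$ such that*

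$$c\|x-y\|^2\le\phi(x,y)\le\kappa\|Jx-Jy\|^2,\quad\forall x,y\in E.$$

These are the 2-uniform convexity inequality of $E$ and the 2-uniform smoothness inequality of $E^*$, written in terms of $\phi$. The constants are those used in [12].

**Lemma 2.2** ([1]) *Let $C\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $p=\Pi_C(x)$ on $C$, and $\langle y-p,Jx-Jp\rangle\le0$ for all $y\in C$.*

As $\phi(y,0)=\|y\|^2$, the symbol $\Pi_S(0)$ stands for the point of $S$ of least norm.

**Lemma 2.3** ([17]) *Let $m_n\ge0$, $\rho_n\in(0,1)$ and $\sum\rho_n=\infty$. If $m_{n+1}\le(1-\rho_n)m_n+o(\rho_n)$, then $m_n\to0$.*

*Proof* For each $\epsilon>0$ we eventually have $[m_{n+1}-\epsilon]_+\le(1-\rho_n)[m_n-\epsilon]_+$. Since $\prod(1-\rho_n)=0$, it follows that $\limsup m_n\le\epsilon$. □

## 3 Main results

We work under the assumptions of [12]:

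- (A1) $C\subset E$ is nonempty, closed and convex.
- (A2) $\mathcal F$ is pseudo-monotone: $\langle y-x,\mathcal Fx\rangle\ge0$ implies $\langle y-x,\mathcal Fy\rangle\ge0$.
- (A3) $\mathcal F$ is $L$-Lipschitz continuous on $E$.
- (A4) If $v_k\in C$ and $v_k\rightharpoonup w$, then $\mathcal Fv_k\rightharpoonup\mathcal Fw$.
- (A5) $S\ne\emptyset$.

The control conditions are also the same:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $a<\beta_n<1-\alpha_n$ for some $a>0$.
- (C2) $\tau_n>0$ and $\tau_n/\alpha_n\to0$.

Fix $x_0,x_1\in E$, $\lambda_1>0$, $0<\mu<\sqrt{c/\kappa}$ and a summable sequence $s_n\ge0$. Put $\gamma_n:=1-\alpha_n-\beta_n$. Given $\theta_n\ge0$, both methods compute

$$\begin{cases}
Jw_n=(1-\theta_n)Jx_n+\theta_nJx_{n-1},\\
y_n=\Pi_CJ^{-1}(Jw_n-\lambda_n\mathcal Fw_n),\\
Jz_n=Jy_n-\lambda_n(\mathcal Fy_n-\mathcal Fw_n),\\
Jx_{n+1}=\gamma_nJw_n+\beta_nJz_n,\\
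\lambda_{n+1}=\min\left\{\dfrac{\mu\|w_n-y_n\|}{\|\mathcal Fw_n-\mathcal Fy_n\|},\ \lambda_n+s_n\right\},
\end{cases} \tag{4}$$

where a quotient with zero denominator is read as $+\infty$. They differ only in the choice of $\theta_n$.

**Algorithm 1** Fix $\tau\ge0$ and run (4) with $0\le\theta_n\le\min\{\tau,\ \tau_n/\|x_n-x_{n-1}\|\}$.

**Algorithm 2** Run (4) with all $\theta_n$ in a compact subinterval of $(0,1)$.

The next three lemmas assume (A1)–(A5) and (C1), and place no condition on $\theta_n$.

**Lemma 3.1** *Let $v_k\in C$ and $v_k\rightharpoonup w$. If $\liminf_k\langle y-v_k,\mathcal Fv_k\rangle\ge0$ for every $y\in C$, then $w\in S$.*

*Proof* By (A1), $w\in C$. Suppose that $\langle y-w,\mathcal Fw\rangle<0$ for some $y\in C$. By continuity, there is $t\in(0,1)$ such that $x:=w+t(y-w)$ satisfies $\langle y-w,\mathcal Fx\rangle<0$. Then
$$\langle v_k-x,\mathcal Fx\rangle\to-t\langle y-w,\mathcal Fx\rangle>0,$$
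so (A2) gives $\langle v_k-x,\mathcal Fv_k\rangle\ge0$ for large $k$. Hence, by (A4),
$$\langle y-v_k,\mathcal Fv_k\rangle\le\langle y-x,\mathcal Fv_k\rangle\to(1-t)\langle y-w,\mathcal Fw\rangle<0,$$
a contradiction. □

In particular $S$ is sequentially weakly closed. By reflexivity it has an element of least norm. Fix any such element $z$, and put $r_n:=\|w_n-y_n\|$.

**Lemma 3.2** *The sequence $\{\lambda_n\}$ has a positive limit, and there is $\sigma>0$ such that $\phi(z,z_n)\le\phi(z,w_n)-\sigma r_n^2$ for all large $n$.*

*Proof* By induction $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and $\lambda_n+\sum_{k\ge n}s_k$ is nonincreasing. This proves the first claim. The step-size rule gives

$$\|Jz_n-Jy_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}r_n. \tag{5}$$

Since $Jy_n+\lambda_n\mathcal Fw_n=Jz_n+\lambda_n\mathcal Fy_n$, Lemma 2.2 gives

$$\langle y-y_n,Jw_n-Jz_n\rangle\le\lambda_n\langle y-y_n,\mathcal Fy_n\rangle,\quad\forall y\in C. \tag{6}$$

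For $y=z$ the right side is nonpositive, by (A2) and $z\in S$. Expanding $\phi$ and then using Lemma 2.1 and (5), we get

$$\begin{aligned}
\phi(z,z_n)-\phi(z,w_n)&=\phi(y_n,z_n)-\phi(y_n,w_n)+2\langle z-y_n,Jw_n-Jz_n\rangle\\
&\le\Big(\kappa\mu^2\frac{\lambda_n^2}{\lambda_{n+1}^2}-c\Big)r_n^2 .
\end{aligned}$$

The bracket tends to $\kappa\mu^2-c<0$. □

The following lemma is the central step.

**Lemma 3.3** *We have $\phi(z,x_{n+1})\le(1-\alpha_n)\phi(z,w_n)+o(\alpha_n)$.*

*Proof* Put $Q_n:=\gamma_n\|w_n\|^2+\beta_n\|z_n\|^2$. Because $\gamma_n+\beta_n=1-\alpha_n$, the Cauchy–Schwarz inequality gives

$$\|x_{n+1}\|^2\le(\gamma_n\|w_n\|+\beta_n\|z_n\|)^2\le(1-\alpha_n)Q_n. \tag{7}$$

By the definition of $\phi$, (7) and Lemma 3.2, for large $n$,

$$\begin{aligned}
\phi(z,x_{n+1})&=\gamma_n\phi(z,w_n)+\beta_n\phi(z,z_n)+\alpha_n\|z\|^2+\|x_{n+1}\|^2-Q_n\\
&\le(1-\alpha_n)\phi(z,w_n)+\alpha_nd_n,
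\end{aligned}$$

where
$$d_n:=\|z\|^2-Q_n-a\sigma r_n^2/\alpha_n .$$
It remains to show that $\limsup d_n\le0$.

Suppose that $d_n\ge\epsilon>0$ along a subsequence, and take all limits along it. Then $Q_n\le\|z\|^2-\epsilon$ and $a\sigma r_n^2\le\alpha_n\|z\|^2$. Thus $r_n\to0$, and by (5) the numbers $\|w_n\|$, $\|y_n\|$, $\|z_n\|$ differ by $o(1)$. Since $(1-\alpha_n)\min\{\|w_n\|^2,\|z_n\|^2\}\le Q_n$, we obtain

$$\limsup\|y_n\|^2\le\|z\|^2-\epsilon .$$

So $y_n$ and $w_n$ are bounded along the subsequence. Uniform continuity of $J$ on bounded sets and (5) give $Jw_n-Jz_n\to0$. By (6), $\liminf\langle y-y_n,\mathcal Fy_n\rangle\ge0$ for all $y\in C$.

A further subsequence of $\{y_n\}$ converges weakly, and its limit lies in $S$ by Lemma 3.1. This limit has norm smaller than $\|z\|$, contrary to the choice of $z$. □

We can now prove convergence for both methods at once.

**Theorem 3.4** *Assume (A1)–(A5) and (C1). Let $\{x_n\}$ be generated by (4), and suppose that for some $b\in[0,1)$,*

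$$\epsilon_n:=[\theta_n-b]_+\,\|Jx_n-Jx_{n-1}\|=o(\alpha_n). \tag{8}$$

*Then $\{x_n\}$ converges strongly to $\Pi_S(0)$.*

*Proof* Put
$$\Gamma_n:=\phi(z,x_n),\qquad m_n:=\max\{\Gamma_n,\ (1-b)\Gamma_n+b\Gamma_{n-1}\}.$$
Let $t_n:=\min\{\theta_n,b\}$ and define $v_n$ by $Jv_n=(1-t_n)Jx_n+t_nJx_{n-1}$. By convexity,
$$\phi(z,v_n)\le(1-t_n)\Gamma_n+t_n\Gamma_{n-1}\le m_n,$$
and hence $\|v_n\|\le\|z\|+\sqrt{m_n}$. Since $\|Jw_n-Jv_n\|=\epsilon_n$ and $2\sqrt{m_n}\le1+m_n$,

$$\phi(z,w_n)\le\phi(z,v_n)+2\epsilon_n(\|z\|+\|v_n\|)+\epsilon_n^2\le(1+\epsilon_n)m_n+o(\alpha_n).$$

Eventually $\epsilon_n\le\alpha_n/2$, so Lemma 3.3 gives $\Gamma_{n+1}\le(1-\alpha_n/2)m_n+o(\alpha_n)$. Together with $\Gamma_n\le m_n$, this yields

$$m_{n+1}\le\Big(1-\frac{1-b}{2}\alpha_n\Big)m_n+o(\alpha_n).$$

By Lemma 2.3, $m_n\to0$, and so $x_n\to z$ by Lemma 2.1. As $z$ was an arbitrary element of least norm in $S$, it is the only one. □

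**Corollary 3.5** *Assume (A1)–(A5) and (C1). Then $x_n\to\Pi_S(0)$ strongly for each of the following:*

1. *Algorithm 2.*
2. *Algorithm 1 with $\tau<1$, even without (C2).*
3. *Algorithm 1 with any $\tau\ge0$, provided that (3) holds. This is the case under (C2) if $J$ is Lipschitz continuous, and in particular in Hilbert spaces.*
4. *Algorithm 1 with any $\tau\ge0$, under (C2), if $\|x_n-x_{n-1}\|$ is replaced by $\|Jx_n-Jx_{n-1}\|$ in the rule for $\theta_n$.*

*Proof* In the first two cases take $b=\sup\theta_n<1$, so that $\epsilon_n=0$. In the last two take $b=0$, so that (8) is (3). If $J$ is Lipschitz continuous, or if the modified rule is used, then $\theta_n\|Jx_n-Jx_{n-1}\|=O(\tau_n)$, and (C2) gives (3). □

**Remark 1** Several ingredients are known.

- Lemma 3.2 is Tseng's estimate [14], in the form used in [2, 11, 12], with the step-size argument of Liu and Yang [6].
- The conclusion of Lemma 3.1 is reached in [2, 12, 15] by perturbing the test point in directions built from $\mathcal Fv_k$. Our proof is a variant of Minty's segment argument [8].
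- Examining only subsequences with vanishing residual is the idea behind the lemmas in [4, 7, 10].
- Comparing a weak limit with $\|z\|$ is classical in Tikhonov regularization.
- An unweighted maximum of two consecutive terms is used in [12] to bound the iterates.

The simplification comes from keeping the factor $1-\alpha_n$ in (7). It produces the term $-Q_n$ in $d_n$, which both bounds the relevant subsequence and gives the contradiction. We therefore need no prior bound on $\{x_n\}$, no estimate of $x_{n+1}-x_n$, no variational characterization of $\Pi_S(0)$, and none of the lemmas in [4, 7, 10].

**Remark 2** Assumption (A3) was used only to ensure that $\mathcal F$ is continuous and $\inf\lambda_n>0$. Theorem 3.4 remains true with these two properties in place of (A3). Uniform continuity alone, as proposed in [12, Theorems 3.9 and 3.10], is not enough (Example 4.2).

## 4 Counterexamples

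In [12] the iteration is stopped if $y_n=w_n$ or $\mathcal Fy_n=0$. Neither event occurs in the examples below.

### 4.1 The bound $\tau<1$ is sharp

**Example 4.1** We construct a run of Algorithm 1 with $\theta_n\in\{0,1\}$ that satisfies (A1)–(A5), (C1) and (C2), and does not converge to $\Pi_S(0)$. It is admissible for every $\tau\ge1$. The choice $\theta_{n+1}=1$ discards step $n$, and we arrange that the discarded steps carry the divergence of $\sum\alpha_n$.

*The space.* Let $E^*=\mathbb R^3$ with $\|u\|=(P^3+u_3^6)^{1/6}$, where $P=u_1^2+u_2^2$. Then $E=\mathbb R^3$ has the norm
$$\|\xi\|=\big((\xi_1^2+\xi_2^2)^{3/5}+|\xi_3|^{6/5}\big)^{5/6}.$$
The function $\frac12\|u\|^2$ is 2-homogeneous and smooth away from $0$, so its gradient $J^{-1}$ is Lipschitz continuous. The function is also strictly convex. Thus $E^*$ is 2-uniformly smooth and uniformly convex, and $E$ is 2-uniformly convex and uniformly smooth. Near $(1,0,0)$,

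$$J^{-1}u=\|u\|^{-4}(P^2u_1,P^2u_2,u_3^5)=(u_1,u_2,0)+O(|u_3|^5). \tag{9}$$

*The operator.* Let $C=E$ and define
$$\zeta(\xi):=\xi_1+\xi_3-1+i\xi_2,\qquad G\xi:=(\operatorname{Im}\zeta,-\operatorname{Re}\zeta,\operatorname{Im}\zeta),\qquad\mathcal F\xi:=\min\{1,|\zeta|^2\}\,G\xi .$$
We have $\langle\xi-\xi',G\xi-G\xi'\rangle=0$, and the scalar factor is positive wherever $G\ne0$. Hence $\mathcal F$ is pseudo-monotone (compare [2, Example 2.1]). It is Lipschitz continuous, and (A4) follows in finite dimension. Moreover $S=\{\zeta=0\}$ and $\Pi_S(0)=(\frac12,0,\frac12)$.

*One step.* Take $\beta_n=\frac12$, $s_n=0$ and $\lambda_1=\lambda\le\mu/L$, so that $\lambda_n=\lambda$ for all $n$. A step with $\alpha_n=\alpha$ sends $u=Jw_n$ to
$$u^+=Jx_{n+1}=(1-\alpha)u-\tfrac\lambda2\mathcal Fy_n,\qquad\text{where } Jy_n=u-\lambda\mathcal Fw_n .$$
Describe $u$, and the point $J^{-1}u$, by the coordinates
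$$\omega:=u_1-1+iu_2,\qquad h:=u_1-u_3-1 .$$
Suppose that $t>0$ is small and

$$t/4\le|\omega|\le t/2,\qquad|h|\le2t. \tag{10}$$

By (9) we have $\zeta(w_n)=\omega+O(t^5)$, so $\mathcal Fw_n=O(t^3)$ and $\zeta(y_n)=\omega+O(t^3)$. In particular $\mathcal Fw_n\neq0$ and $\mathcal Fy_n\ne0$, and

$$\omega^+=\omega+\tfrac{i\lambda}2|\omega|^2\omega-\alpha(1+\omega)+O(t^5),\qquad h^+=h-\alpha(1+h). \tag{11}$$

*The stages.* We proceed in stages $j=j_0,j_0+1,\dots$, with $j_0$ large. All implied constants are independent of $j$. Stage $j$ starts at an iterate with
$$h=t,\qquad|\omega|=t/3,\qquad0<t=t_j\le(3/4)^j .$$
Choose $x_0=x_1$ of this form for $j=j_0$. From the current iterate $x_n$ we use two kinds of move.

- A *plain move* is one step with $\theta_n=0$ and $\alpha_n=t^5$.
- A *detour* is allowed when $|\arg(i\omega)|\le t$. It is a step with $\theta_n=0$ and $\alpha_n=\frac\lambda2|\omega|^3$, followed by a step with $\theta_{n+1}=1$ and $\alpha_{n+1}=\sqrt j\,t^4$.

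In the first step of a detour, (11) gives
$$\omega^+-\omega=\tfrac\lambda2|\omega|^2(i\omega-|\omega|)+O(t^4)=O(t^4).$$
Hence, by (9),

$$\|x_{n+1}-x_n\|=O(t^4)=O(\alpha_{n+1}/\sqrt j). \tag{12}$$

In the second step $w_{n+1}=x_n$. So the net effect of either move is (11), with net parameter $\alpha=t^5$ or $\alpha=\sqrt j\,t^4$.

Make a detour whenever it is allowed, and a plain move otherwise, until $N:=\lceil t^{-3}/j\rceil$ detours have been made. Then make plain moves until $|\arg\omega|\le t$.

While (10) holds, (11) shows that each move changes $|\omega|$ and $h$ by $O(\alpha)$. It also advances $\arg\omega$ by $\frac\lambda2|\omega|^2+O(\sqrt j\,t^3)$, which is of exact order $t^2$. A full turn of $\omega$ therefore takes $O(t^{-2})$ moves and allows at least a positive constant times $t^{-1}$ detours. Consequently at most $O(t^{-4}/j)$ moves are made while (10) holds, and their net parameters sum to
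$$O\big(t^5\cdot t^{-4}/j+N\sqrt j\,t^4\big)=O(t/\sqrt j).$$
For large $j_0$, it follows that (10) is never violated. The procedure thus ends, with $\omega=t/3+o(t)$ and $h=t+o(t)$ as $j\to\infty$.

Close the stage by one step with $\theta_n=0$ and $\alpha\in[t/3,2t/3]$. By (11),
$$\omega^+=t/3-\alpha+o(t),\qquad h^+=t-\alpha+o(t).$$
The continuous function $\alpha\mapsto3|\omega^+|-h^+$ is negative at $t/3$ and positive at $2t/3$. Choose $\alpha$ where it vanishes. Then $t_{j+1}:=h^+$ lies in $(0,\frac34t]$, and stage $j+1$ can start.

*Verification.* We have $\alpha_n<\frac12$ and $\alpha_n\to0$. The first steps of the detours in stage $j$ contribute at least $\frac\lambda2(t/4)^3N\ge\lambda/(128j)$ to $\sum\alpha_n$. So (C1) holds.

Put $\tau_n:=\alpha_n^2+\theta_n\|x_n-x_{n-1}\|$. Then (C2) holds by (12), and $\theta_n$ obeys the rule of Algorithm 1 for every $\tau\ge1$. However, the initial iterates of the stages converge to $(1,0,0)\ne\Pi_S(0)$. □

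### 4.2 Uniform continuity does not replace (A3)

**Example 4.2** Let $E=C=\mathbb R$ and $\mathcal Fx=\operatorname{sgn}(x-1)|x-1|^{1/2}$. This operator is monotone and uniformly continuous, and $S=\{1\}$. Take $x_0=x_1=0$, $\lambda_1=\frac12$ and $s_n=0$. Let $\theta_n=0$ for Algorithm 1, or $\theta_n=\frac12$ for Algorithm 2.

Here $x_{n+1}=(1-\alpha_n)w_n-\beta_n\lambda_n\mathcal Fy_n$. Inductively choose $\beta_n\in(\frac14,\frac12)$ so that $w_{n+1}\notin\{1,1\pm\lambda_{n+1}^2\}$. This excludes at most three values at each step, and it keeps $y_n\ne w_n$ and $\mathcal Fy_n\ne0$ for all $n$. For $j=4,5,\dots$, run the following two phases in turn.

First use $\alpha_n=1/(n+2)$ until $\lambda_n\le j^{-2}$. If this phase never ended, Remark 2 would give $x_n\to1$, and hence $w_n,y_n\to1$. But then
$$\lambda_{n+1}\le\frac{\mu|w_n-y_n|}{|\mathcal Fw_n-\mathcal Fy_n|}\le\mu\big(|w_n-1|^{1/2}+|y_n-1|^{1/2}\big)\to0,$$
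a contradiction.

Next use $\alpha_n=1/j$ for at least $j$ steps, and until $|x_n|\le\frac12$. Since $|\mathcal Fx|\le1+|x|$ and $\lambda_n\le j^{-2}$, in this phase
$$|x_{n+1}|\le(1-j^{-1}+j^{-2})\max\{|x_n|,|x_{n-1}|\}+j^{-2}.$$
If the phase never ended, we would get $\limsup|x_n|\le1/(j-1)<\frac12$, again a contradiction.

The resulting parameters satisfy (C1), and (C2) holds with $\tau_n=\alpha_n^2$. Yet $|x_n|\le\frac12$ infinitely often, so $x_n\not\to1$. □

## 5 Conclusions

Under (A1)–(A5) and (C1), one estimate that does not depend on the inertia reduces the convergence of both methods of [12] to a scalar recursion. It gives the published Lipschitz theorem for Algorithm 2. It also gives the one for Algorithm 1 when $\tau<1$, which is exactly the range of $\tau$ in which that statement is true in general. Under (C2), every $\tau$ is allowed in Hilbert spaces, and also in all spaces considered here if the inertial term is measured in the dual norm.
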